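# Post-hoc Multi-class Calibration of Lipschitz Networks from Quasi-polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is multi-class calibrated when its whole output vector is the conditional distribution of the label given that output. Extra layers trained by Negative Log-Likelihood (NLL) achieve this if the calibration set is unlimited. For a finite calibration set, the known general guarantees need a size exponential in the number of classes. We remove this exponential dependence for Lipschitz networks on data from Lipschitz generative models. Suppose that the logits are an unknown $L$-Lipschitz image of a Gaussian vector, or a mixture of such images, and that the labels are arbitrary. We add Gaussian noise of variance $\varepsilon$ to the logits and minimize NLL over a fixed family of layers. With $\exp((1+L^2/\varepsilon)\,\mathrm{polylog})$ samples per mixture component, the result is multi-class calibrated on unseen data up to a prescribed error, and its NLL exceeds that of the base network by at most $\varepsilon$. We prove that no method has polynomial sample size and that the factor $1/\varepsilon$ in the exponent is necessary. The proof also shows that a generative model with an arbitrary Lipschitz decoder and Gaussian output noise can be learned in total variation from quasi-polynomially many samples.

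## 1 Introduction

This paper asks how much held-out data is needed to calibrate a neural network with many classes. The network maps an input $X$ to logits $Z=f(X)\in\mathbb R^n$, from which a probability vector $V$ is computed. The prediction is *multi-class calibrated* if $P(Y=y\mid V)=V_y$ for every class $y$. A constant prediction can meet this condition, so we also require the loss of the base network to be nearly preserved.

Rahimi et al. (2020) showed that layers $g$ appended to $f$ give a calibrated network when they minimize the expected NLL over all functions of the logits. Their theorem concerns the true distribution. They observed overfitting on finite calibration sets and left its control open.

The difficulty is the dimension of the logits. Binning the simplex takes exponentially many cells, and even testing multi-class calibration takes exponentially many samples (Gopalan, Hu and Rothblum 2024). Later work has therefore weakened the definition or assumed a parametric form for the logits.

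We keep the full definition and make no assumption on the labels. We assume only that the logits are a Lipschitz function of Gaussian noise, or a mixture of such functions. Unlike Gaussianity or log-concavity, this condition survives passage through a neural network. The function is unknown and need not have a small description. We show that a quasi-polynomial calibration set then suffices, provided a little noise is added before the $g$-layers.

The reason is a structural theorem. The Lipschitz maps between high-dimensional spaces form an enormous class, but the distributions they generate are described, after noise is added, by quasi-polynomially many bits.

## 2 Preliminaries

The label $Y$ lies in $\{1,\dots,n\}$, where $n\ge2$, and $q$ denotes the softmax. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\mathrm{TV}$ for total variation distance. The letters $C,c$ denote positive absolute constants.

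**Loss and calibration error.** A *predictor* is a probability vector $V$ computed from $Z$ and independent randomness. Define
$$
\mathrm{NLL}(V)=-E\log V_Y,\qquad \mathrm{CE}(V)=E\,\|P(Y=\cdot\mid V)-V\|_1 .
$$
The conditioning is on the exact vector $V$, without binning.

Our predictors have the form $V=q(g(W))$, where
$$
W=Z+\sigma\xi,\qquad \xi\sim N(0,I_n)\text{ independent of }(Z,Y),
$$
are the *noisy logits*. The *excess loss* of $g$ is
$$
\mathrm{ex}(g)=\mathrm{NLL}(V)-H(Y\mid W)=E\,\mathrm{KL}\big(P(Y=\cdot\mid W)\,\|\,V\big).
$$

**Lipschitz logits.** We work with the following class.

**Definition 1.** The class $\mathcal P=\mathcal P(M,J,L,B)$ consists of all mixtures of at most $J$ laws of $(Z,Y)$ of the following kind. There is an $L$-Lipschitz map $F:\mathbb R^M\to\mathbb R^n$ with $|F(0)|\le B$ such that $Z=F(G)$, where $G\sim N(0,I_M)$. The conditional law of $Y$ given $G$ is arbitrary.

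Since the labels are arbitrary, this is a condition on the law of $Z$ alone. It holds when $f$ is Lipschitz and the inputs of each class come from a Lipschitz generator. It also holds when $f$ is Lipschitz and the inputs are a mixture of strongly log-concave laws, since each such law is a Lipschitz image of a Gaussian (Caffarelli 2000). The logits may be multimodal and need not have a density.

## 3 Calibration

The link between NLL and calibration has the following standard quantitative form.

**Proposition 2.** *For every $g$, the predictor $V=q(g(W))$ satisfies*
$$
\mathrm{CE}(V)\le E\|P(Y=\cdot\mid W)-V\|_1\le\sqrt{2\,\mathrm{ex}(g)},
$$
$$
\mathrm{NLL}(V)\le \mathrm{NLL}(q(Z))+\sigma^2/2+\mathrm{ex}(g).
$$

The cost of the noise does not depend on $n$. What remains is to make the excess loss small, which means competing with *all* functions of $n$ real variables. For $0<\alpha\le1/2$ put
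$$
\ell=\log\frac{nM\,(2+(L+B)/\sigma)}{\alpha},\qquad
N_0=J\exp\!\Big(C\Big(1+\frac{L^2}{\sigma^2}\Big)\ell^4\Big).
$$

**Theorem 3.** *There is a finite family $\mathcal G$ of maps $\mathbb R^n\to\mathbb R^n$, depending only on $n,M,J,L,B,\sigma,\alpha$, with the following property. Let the law of $(Z,Y)$ belong to $\mathcal P$. Let $\hat g$ minimize the empirical NLL over $\mathcal G$ on $N\ge N_0\log(2/\delta)$ independent samples of $(W,Y)$. With probability at least $1-\delta$ we have $\mathrm{ex}(\hat g)\le\alpha^2/2$. Hence $V=q(\hat g(W))$ satisfies*
$$
\mathrm{CE}(V)\le\alpha,\qquad \mathrm{NLL}(V)\le\mathrm{NLL}(q(Z))+\frac{\sigma^2+\alpha^2}{2}.
$$
*If the law of $(Z,Y)$ is only within total variation $\zeta$ of a member of $\mathcal P$, then $\mathrm{ex}(\hat g)\le\alpha^2/2+C\zeta\ell$ with the same probability.*

For a loss tolerance $\varepsilon$, take $\sigma^2=\varepsilon$ and $\alpha\le\sqrt\varepsilon$. If $L$ and $1/\varepsilon$ are polylogarithmic in $n$, and $M,J,B,1/\alpha$ are polynomial, the sample size is $n^{\mathrm{polylog}\,n}$. Theorem 3 follows from a covering theorem.

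**Theorem 4.** *There is a family of at most $e^{N_0}$ distributions such that, for every law of $(Z,Y)$ in $\mathcal P$, the law of $(Z+\sigma\xi,Y)$ is within total variation $\alpha$ of a member of the family.*

Approximating the generator does not prove this. Truncating the Hermite expansion of $F$ at degree $d$ only guarantees squared error $nL^2/d$. The degree would have to be of order $nL^2/\sigma^2$ before the noise hid that error.

We approximate conditional laws instead. Given a slightly perturbed copy $U$ of the latent vector, the logits are much more concentrated than the noise. For such logits, we show that every conditional expectation given $W$ is close to a polynomial of logarithmic degree. Revealing the coordinates of $W$ one at a time then shows that the conditional law of $(W,Y)$ is nearly determined by a short list of moments. These moments are Gaussian averages, so as functions of $U$ they are close to low-degree polynomials, however irregular $F$ and the labels are. The details are in Appendix A.

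The next result shows that the form of the bound cannot be improved much. It uses uniform logits on $[-1,1]^n$. These satisfy Definition 1 with $M=n$, $J=L=1$ and $B=0$, by applying a rescaled normal distribution function to each coordinate.

**Theorem 5.** *Let $n$ be sufficiently large, let $n^{-1/5}\le\alpha,\varepsilon\le c$, and let $Z$ be uniform on $[-1,1]^n$. Suppose that, for every conditional law of $Y$ given $Z$, a method given $N$ samples returns with probability at least $1/2$ a predictor satisfying*
$$
\mathrm{CE}(V)\le\alpha,\qquad \mathrm{NLL}(V)\le\mathrm{NLL}(q(Z))+\varepsilon .
$$
*Then $N\ge n^{(c/\varepsilon)\log((\log n)/\alpha)}$.*

The method may use any kind of randomization. The bound is superpolynomial for fixed $\alpha$ and $\varepsilon$. For $\alpha=n^{-1/5}$, the two theorems place the logarithm of the sample complexity of this class between $c\,\varepsilon^{-1}\log^2n$ and $C\varepsilon^{-1}\log^4n$.

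**Classwise and top-$r$ calibration.** Let $S$ be any set of classes determined by $V$, such as a fixed class or the $r$ highest-scoring classes. Write $V(S)=\sum_{y\in S}V_y$. By Jensen's inequality,
$$
E\big|P(Y\in S\mid V(S))-V(S)\big|\le \mathrm{CE}(V).
$$
Theorem 3 therefore controls all these errors at once.

**Accuracy.** By Proposition 2, the accuracy of $\arg\max V$ is at least that of any rule based on $W$, less $\alpha$. One such rule is $\arg\max W$. A Gaussian union bound then shows that the accuracy is at least
$$
P\Big(Z_Y-\max_{y\ne Y}Z_y\ge2\sigma\sqrt{\log(n/\alpha)}\Big)-2\alpha .
$$

**Generative models.** Given $S$ candidate laws, the minimum-distance estimator has total variation error at most three times the best candidate's error plus $C\sqrt{\log(2S/\delta)/N}$, with probability $1-\delta$ (Yatracos 1985). By Theorem 4, the law of $F(G)+\sigma\xi$ can thus be learned to error $O(\alpha)$ from $N_0\log(2/\delta)$ samples, after enlarging $C$. This is the generative model of a variational autoencoder with an unrestricted Lipschitz decoder.

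## 4 Finding a Calibrated Network

Theorem 3 gives the following procedure for a trained network $f$.

1. Choose $\sigma$ so that an increase of $\sigma^2/2$ in NLL is acceptable.
2. Compute the logits on a held-out set and add independent $N(0,\sigma^2)$ noise to every entry.
3. Choose $\hat g\in\mathcal G$ with the smallest NLL on these noisy logits and their labels.
4. On a new input $x$, draw fresh noise and predict $q(\hat g(f(x)+\sigma\xi))$.

The network $f$ need not be accurate or fully trained.

**Overfitting.** Each member of $\mathcal G$ is the label posterior of one distribution from Theorem 4, mixed with a small amount of the uniform distribution. The family is small enough for empirical losses to be reliable, and it contains a nearly optimal function for every law in $\mathcal P$.

**Limitations.** The result concerns sample size. We do not bound the time needed to construct or search $\mathcal G$, or the size of networks that implement its members. The noise must be present at test time. The bound is asymptotic and does not certify the calibration sets used in current benchmarks.

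## 5 Related Work

Błasiok et al. (2023) made the relation between post-processing and calibration quantitative for smooth calibration errors. Finite-sample guarantees for the full multi-class error are usually obtained by binning the simplex (Podkopaev and Ramdas 2021). Polynomial dependence on the number of classes is known for weaker requirements: decision calibration (Zhao et al. 2021), projected smooth calibration (Gopalan, Hu and Rothblum 2024), and $\ell_p$ error with $p>1$ under squared loss (Bairaktari and Nguyen 2025). Peng (2025) obtains full calibration online in polynomially many rounds at fixed error, without a base classifier whose loss must be preserved. Berta et al. (2025) derive calibration maps for Gaussian logits. Adding noise to predictions or logits is an existing idea, used in the binary case by Chidambaram et al. (2024) and Hartline, Wu and Yang (2025). Lipschitz images of Gaussians were used as a model of deep representations by Seddik et al. (2020).

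The closest results to Theorem 4 concern density estimation. Moment matching gives covers of general Gaussian location mixtures whose logarithmic size is exponential in the dimension (Ghosal and van der Vaart 2001; Saha and Guntuboyina 2020). Chae et al. (2023) study noisy generative models by approximating the generator, which for general Lipschitz maps is exponential in the latent dimension. Gatmiry, Kelner and Lee (2024) and Chen, Kontonis and Shah (2024) obtain quasi-polynomial bounds, with algorithms, for mixtures of few Gaussians. The former also allow mixing measures supported on few small balls. Both localize and then approximate a conditional expectation by polynomials. A Lipschitz image of a Gaussian can require exponentially many such balls. Efficient algorithms may be out of reach for general generators, as even shallow ones have statistical-query lower bounds (Chen, Li and Li 2022).

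Hermite truncation is a standard tool in learning (Klivans, O'Donnell and Servedio 2008). Polynomial approximation under log-concave measures is studied by Bizeul and Klartag (2025), and under strongly log-concave measures in arXiv:2612.44755. Our Lemma 6 uses no convexity. It starts from the known bound (1) on Appell polynomials under a Poincaré inequality; see Liu and Li (2022), and Bizeul, Klartag and Lehec (2026) for related higher-order estimates. To our knowledge, Lemma 6 and Theorems 3–5 are new.

## 6 Conclusion

For Lipschitz networks on data from Lipschitz generators, NLL minimization on noisy logits gives full multi-class calibration from a quasi-polynomial calibration set. No polynomial size suffices. It remains open to find the exact power of the logarithm, and to decide whether a log-Sobolev inequality for the logits can replace the existence of a generator.

## Appendix A: Proofs of the upper bounds

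In Sections A.1–A.3 we take $\sigma=1$. This replaces $L,B$ by $L/\sigma,B/\sigma$.

A random vector $Z$ has *Poincaré constant at most $\kappa$* if $\operatorname{Var}u(Z)\le\kappa E|\nabla u(Z)|^2$ for all locally Lipschitz, square-integrable $u$. This property passes to subvectors and implies a finite moment generating function near the origin. By the Gaussian Poincaré inequality, an $L$-Lipschitz image of a standard Gaussian has Poincaré constant at most $L^2$.

We write $H_\mu$ for the orthonormal Hermite polynomial with multi-index $\mu$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

### A.1 Lemma about conditional expectations

**Lemma 6.** *Let $Z$ have Poincaré constant at most $\kappa=1/(16(k+1))$. Let $h$ be a random variable in $[0,1]$, let $\xi$ be a standard Gaussian vector independent of $(Z,h)$, and put $W=Z+\xi$. If $r(W)$ is the $L^2$ projection of $h$ onto the polynomials in $W$ of degree at most $k$, then*
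$$
\|E[h\mid W]-r(W)\|_2\le2^{-k-1}.
$$

*Proof.* Define symmetric tensors $A_i(z)$, the Appell polynomials of $Z$, by
$$
\frac{e^{\langle\theta,z\rangle}}{Ee^{\langle\theta,Z\rangle}}=\sum_{i\ge0}\frac{\langle A_i(z),\theta^{\otimes i}\rangle}{i!}.
$$
Then $A_0=1$ and $EA_i(Z)=0$ for $i\ge1$. For a symmetric tensor $S$ we have $\partial_l\langle S,A_i\rangle=i\langle S_l,A_{i-1}\rangle$, where $S_l$ is $S$ with its first index fixed to $l$. Applying the Poincaré inequality $i$ times gives
$$
E\langle S,A_i(Z)\rangle^2\le(i!)^2\kappa^i|S|^2. \tag{1}
$$
Let $T$ be a square-integrable random tensor and let $i\ge1$. Apply (1) and Cauchy–Schwarz to each entry of $T$, and sum the squares. This gives
$$
|E[A_i(Z)\otimes T]|\le i!\,\kappa^{i/2}\,\|T-ET\|_2. \tag{2}
$$

Put $\varphi(W)=E[h\mid W]-r(W)$, and define
$$
u(z)=E\varphi(z+\xi),\qquad b_j=\|\nabla^ju(Z)\|_2 .
$$
The function $\varphi$ grows at most polynomially. Hence $u$ is smooth, and its derivatives grow at most polynomially. Parseval's identity for the Hermite expansion of $\varphi(z+\cdot)$ reads $\sum_j|\nabla^ju(z)|^2/j!=E\varphi(z+\xi)^2$. Together with the Poincaré inequality, it gives
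$$
b_j\le\sqrt{j!}\,\|\varphi(W)\|_2,\qquad \|\nabla^ju(Z)-E\nabla^ju(Z)\|_2\le\sqrt\kappa\,b_{j+1}. \tag{3}
$$

We next bound the means $E\nabla^ju(Z)$. Shifting the Gaussian variable shows that, for small $\theta$,
$$
E\big[\varphi(W)e^{\langle\theta,W\rangle}\big]=e^{|\theta|^2/2}\,E\big[e^{\langle\theta,Z\rangle}u(Z+\theta)\big].
$$
The Taylor coefficients of the left side vanish through degree $k$, because $\varphi$ is orthogonal to polynomials of that degree. They still vanish after division by $e^{|\theta|^2/2}Ee^{\langle\theta,Z\rangle}$. Thus, for $0\le j\le k$,
$$
E\nabla^ju(Z)=-\sum_{i=1}^j\binom ji\operatorname{Sym}E\big[A_i(Z)\otimes\nabla^{j-i}u(Z)\big].
$$
Symmetrization does not increase the norm, and $\binom ji i!\le k^i$. By (2) and (3),
$$
b_j\le\sqrt\kappa\,b_{j+1}+\sum_{i=1}^jk^i\kappa^{(i+1)/2}\,b_{j-i+1}.
$$

Set $\beta_j=(2\sqrt\kappa)^jb_j$ and $\beta^*=\max_{0\le j\le k+1}\beta_j$. Since $2k\kappa\le1/8$, for $j\le k$ we obtain
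$$
\beta_j\le\tfrac12\beta_{j+1}+\tfrac12\sum_{i=1}^j(2k\kappa)^i\beta_{j-i+1}\le\tfrac47\beta^* .
$$
It follows that $\beta^*=\beta_{k+1}$. Using (3) again,
$$
b_0\le\beta_{k+1}\le\big(4\kappa(k+1)\big)^{(k+1)/2}\|\varphi(W)\|_2=2^{-k-1}\|\varphi(W)\|_2 .
$$
Finally, $\|\varphi(W)\|_2^2=E[h\varphi(W)]=E[h\,u(Z)]\le b_0$. Combining the last two bounds proves the lemma. ∎

### A.2 Moments and total variation

We first bound the effect of translating a polynomial $r$ of degree at most $k$, where $k\ge1$. Its Hermite expansion gives $\|\langle z,\nabla r(\xi)\rangle\|_2\le|z|\sqrt k\,\|r(\xi)\|_2$. Taylor's formula therefore gives, for $t\ge1$ and $|z|\le t$,
$$
Er(z+\xi)^2\le\Lambda(t)\,Er(\xi)^2,\qquad\Lambda(t)=e^2(kt^2)^k. \tag{4}
$$
Translating by $-z$ shows that (4) also holds with the two expectations exchanged.

Fix $0<\eta\le1/2$ and $R\ge1$, and set
$$
k=\lceil\log_2(10nR/\eta)\rceil,\qquad \Delta=\frac{2^{-k}}{4\Lambda(R)} .
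$$
Let $\gamma$ be the standard normal density on $\mathbb R$. Choose a grid of $O(R2^k)$ points such that every point of $[-R,R]$ is within $2^{-k}$ of the grid. A *test* is one of the following functions $h(z,y)\in[0,1]$:

- $\gamma(t-z_i)$, where $i\le n$ and $t$ is a grid point;
- the indicator that $y$ equals a given class.

Let $\Psi(z,y)\in\mathbb R^D$ list the numbers
$$
E_\xi[H_\mu(z+\xi)H_\nu(z+\xi)]\qquad\text{and}\qquad h(z,y)\,E_\xi H_\mu(z+\xi),
$$
over all tests $h$ and all multi-indices $\mu,\nu$ of degree at most $k$. By (4), each entry has absolute value at most $\Lambda(\max(1,|z|))$.

**Lemma 7.** *Let $(Z,Y)$ and $(Z',Y')$ be labelled logits, with noisy logits $W$ and $W'$. Suppose that*

1. *$Z$ and $Z'$ have Poincaré constant at most $1/(16(k+1))$;*
2. *$E|W|^2$ and $E|W'|^2$ are at most $\eta R^2$;*
3. *$|E\Psi(Z,Y)-E\Psi(Z',Y')|\le\Delta$.*

*Then $\mathrm{TV}\big((W,Y),(W',Y')\big)\le2\eta$.*

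*Proof.* Let $p_i,p_i'$ be the densities of the first $i$ coordinates of $W,W'$, with $p_0=p_0'=1$.

*Step 1: one conditional expectation.* Fix $0\le i\le n$ and a test $h$. Let $m(w)$ be the conditional expectation of $h(Z,Y)$ given $W_{\le i}=w$. Let $r$ be its projection onto polynomials of degree at most $k$ in these $i$ variables.

The Hermite coefficient vector $v$ of $r$ solves $\Gamma v=a$, where
$$
\Gamma_{\mu\nu}=E[H_\mu(W)H_\nu(W)],\qquad a_\mu=E[h(Z,Y)H_\mu(W)],
$$
and the multi-indices involve only the first $i$ coordinates. Use primes for the same objects in the second model. The entries of $\Gamma$ and $a$ are entries of $E\Psi(Z,Y)$. Hence $\|\Gamma-\Gamma'\|_{\rm op}\le\Delta$ and $|a-a'|\le\Delta$.

Condition 2 gives $P(|Z|\le R)\ge1/2$, and likewise for $Z'$. By the reversed form of (4), both $\Gamma$ and $\Gamma'$ have smallest eigenvalue at least $\lambda=1/(2\Lambda(R))$. Since $\|r'(W')\|_2\le1$, we have $|v'|\le\lambda^{-1/2}$. From $\Gamma(v-v')=a-a'+(\Gamma'-\Gamma)v'$ we obtain
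$$
\|r(W)-r'(W)\|_2\le\lambda^{-1/2}|\Gamma(v-v')|\le2\Delta/\lambda=2^{-k}.
$$
Apply Lemma 6 to $m-r$ under $p_i$ and to $m'-r'$ under $p_i'$. The triangle inequality gives
$$
\int|m-m'|\,\min(p_i,p_i')\le2\cdot2^{-k}. \tag{5}
$$

*Step 2: one coordinate at a time.* Put $O_i=\int\min(p_i,p_i')$, so that $O_0=1$. The conditional density of $W_i$ given the earlier coordinates is
$$
c_i(t\mid w)=E[\gamma(t-Z_i)\mid W_{<i}=w].
$$
Since $\min(p_i,p_i')\ge\min(p_{i-1},p_{i-1}')\min(c_i,c_i')$, we have
$$
O_{i-1}-O_i\le\int\min(p_{i-1},p_{i-1}')\int(c_i-c_i')_+\,dt\,dw .
$$
The region $|t|>R$ contributes at most $P(|W_i|>R)$. For $|t|\le R$, move $t$ to the nearest grid point. This changes each conditional density by at most $2^{-k}$, because $\gamma$ is 1-Lipschitz. Then (5) gives
$$
O_{i-1}-O_i\le P(|W_i|>R)+8R\,2^{-k}.
$$

Reveal the label last. By the same argument with the class indicators, the overlap falls by at most $2n2^{-k}$. Total variation is one minus the final overlap, and $\sum_iP(|W_i|>R)\le\eta$ by condition 2. Hence the total variation is at most $\eta+10nR\,2^{-k}\le2\eta$. ∎

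### A.3 Proof of Theorem 4

First let $J=1$. Put
$$
\eta=\alpha/6,\qquad R=\eta^{-1}\sqrt{n+2B^2+2L^2M},
$$
so that $E|W|^2\le\eta^2R^2$ throughout the class. Take $k,\Delta,\Psi,D$ from Section A.2. Then $k=O(\ell)$, and both $\log D$ and $\log(1/\Delta)$ are $O(\ell^2)$.

*Step 1: conditioning.* Write
$$
G=\rho U+\sqrt s\,\tilde G,\qquad s=\frac1{16(k+1)(1+L^2)},\qquad\rho=\sqrt{1-s},
$$
where $U,\tilde G$ are independent standard Gaussians. The label is drawn from its conditional law given $G$. Given $U$, the vector $Z=F(G)$ is an $L\sqrt s$-Lipschitz image of $\tilde G$. Its conditional law therefore satisfies condition 1 of Lemma 7. By Markov's inequality, it satisfies condition 2 except with probability $\eta$ over $U$.

*Step 2: the conditional moments.* Define $\Phi(G)=E[\Psi(Z,Y)\mid G]$. We have $|Z|\le B+L|G|$ and $E|G|^{4k}\le(M+4k)^{2k}$. The bound on the entries of $\Psi$ thus gives
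$$
\|\Phi(G)\|_2\le\Theta,\qquad\Theta=\exp(O(\ell^2)),
$$
with the same $\Theta\ge1$ for the whole class. Expand $\Phi=\sum_\mu\hat\Phi_\mu H_\mu$ on $\mathbb R^M$, with $\hat\Phi_\mu\in\mathbb R^D$. Mehler's formula gives
$$
E[\Psi(Z,Y)\mid U]=\sum_\mu\rho^{\deg\mu}\,\hat\Phi_\mu H_\mu(U). \tag{6}
$$
Choose
$$
d=\Big\lceil\frac2s\log\frac{4\Theta}{\Delta\sqrt\eta}\Big\rceil=O\big((1+L^2)\ell^3\big),
$$
so that $2\rho^d\Theta\le\Delta\sqrt\eta/2$. Call $(\hat\Phi_\mu)_{\deg\mu\le d}$ the *signature* of the model.

*Step 3: close signatures give close laws.* Suppose two models have signatures within Euclidean distance $\Delta\sqrt\eta/2$. Realize them with the same $U$. By (6), their conditional moment vectors differ in $L^2$ by at most
$$
\Delta\sqrt\eta/2+2\rho^d\Theta\le\Delta\sqrt\eta .
$$
So condition 3 of Lemma 7 holds except with probability $\eta$.

Outside an event of probability $3\eta$, Lemma 7 applies to the two conditional laws. Averaging over $U$ shows that the two laws of $(W,Y)$ are within total variation $5\eta$.

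*Step 4: counting.* The signatures lie in a ball of radius $\Theta$ and dimension at most $D(M+1)^d$. Partition this ball into cells of diameter at most $\Delta\sqrt\eta/2$, and select one model from each cell that contains a signature. By the usual volume bound, the logarithm of the number of cells can be taken to be at most
$$
D(M+1)^d\log\frac{C\Theta}{\Delta\sqrt\eta}=\exp\!\big(O((1+L^2)\ell^4)\big).
$$
The selected models form a $5\eta$-cover.

For general $J$, replace each component by its representative. Replace the weights by a point of an $\ell_1$ net of the simplex, with radius $\eta$ and size at most $(3/\eta)^J$. The total error is at most $6\eta=\alpha$, and the logarithm of the number of choices is at most $N_0$. ∎

### A.4 Negative log-likelihood and calibration

*Proof of Proposition 2.* Since $V$ is a function of $W$, the first inequality is Jensen's. The second follows from Pinsker's inequality and Cauchy–Schwarz. For the loss, Jensen's inequality gives
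$$
E_\xi\log\sum_ye^{z_y+\sigma\xi_y}\le\log\sum_ye^{z_y}+\sigma^2/2 .
$$
As $E\xi_Y=0$, it follows that $H(Y\mid W)\le\mathrm{NLL}(q(W))\le\mathrm{NLL}(q(Z))+\sigma^2/2$. ∎

*Proof of Theorem 3.* Apply Theorem 4 with radius $\eta=\alpha^4/(10^4n)$, which changes $\ell$ by a constant factor. For each $Q'$ in the cover, include in $\mathcal G$ the map
$$
g_y(w)=\log\big((1-\eta)\,Q'(y\mid w)+\eta/n\big).
$$
Its loss lies in $[0,b]$, where $b=1+\log(n/\eta)=O(\ell)$. Note that $\eta b\le2\sqrt{n\eta}=\alpha^2/50$.

Let $Q$ be the true law of $(W,Y)$. Adding noise does not increase total variation, so some $Q'$ in the cover has $\mathrm{TV}(Q,Q')\le\eta+\zeta$. Comparing the joint densities and the marginal densities of $W$ gives
$$
E_Q\|Q(\cdot\mid W)-Q'(\cdot\mid W)\|_1\le4(\eta+\zeta).
$$
For probability vectors $u,v$ with $\min_yv_y\ge\eta/n$,
$$
\mathrm{KL}(u\|v)\le\sum_{u_y>v_y}\Big[(u_y-v_y)\log\frac{u_y}{v_y}+v_y\log\frac{u_y}{v_y}\Big]\le b\,\|u-v\|_1 .
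$$
The map $g$ associated with $Q'$ therefore has
$$
\mathrm{ex}(g)\le(6\eta+4\zeta)b\le\alpha^2/4+4\zeta b .
$$

By Hoeffding's inequality, $Cb^2\alpha^{-4}\log(2|\mathcal G|/\delta)$ samples put every empirical loss within $\alpha^2/8$ of its expectation, with probability at least $1-\delta$. On that event, $\mathrm{ex}(\hat g)\le\alpha^2/2+4\zeta b$. This sample size is at most $N_0\log(2/\delta)$ after enlarging the constant in $N_0$. ∎

## Appendix B: Proof of the lower bound

We choose the label law at random. We show that any fixed predictor is very unlikely to succeed, and then account for the dependence of the predictor on the sample.

### B.1 A random label law

Let $k\le\sqrt n$ be an even integer, chosen below. Define unit vectors
$$
x(z)=n^{-1/2}(\cos\pi z_i,\ \sin\pi z_i)_{i\le n},\qquad\chi(z)=x(z)^{\otimes k},
$$
and the kernel
$$
K(z,z')=\langle\chi(z),\chi(z')\rangle=\Big(\frac1n\sum_i\cos\pi(z_i-z_i')\Big)^k\ge0 .
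$$
For fixed $z$, the variables $\cos\pi(z_i-Z_i)$ are independent, symmetric and bounded by one. Comparison with Gaussian moments gives $EK(z,Z)\le(k/n)^{k/2}\le n^{-k/4}$. By Schur's test, the integral operator with kernel $K$ has norm at most $n^{-k/4}$. Equivalently,
$$
E\langle v,\chi(Z)\rangle^2\le n^{-k/4}|v|^2\quad\text{for all }v. \tag{7}
$$

Let $a=(a_1,\dots,a_n)$ consist of independent standard Gaussian tensors. Put $\phi_y(z)=\langle a_y,\chi(z)\rangle$ and $\lambda=\sqrt{(\log n)/2}$. The base prediction and the true label law are
$$
p(z)=q(z),\qquad p^a(z)=q(z+\lambda\phi(z)).
$$
On the cube, $e^{-2}/n\le p_y\le e^2/n$.

The vector $p^a$ is the normalization of $\tilde p_y=p_ye^{\lambda\phi_y-\lambda^2/2}$, which satisfies $E_a\tilde p=p$. For every $z$,
$$
E_a\|p^a-\tilde p\|_1=E_a\Big|1-\sum_y\tilde p_y\Big|\le\Big(e^{\lambda^2}\sum_yp_y^2\Big)^{1/2}\le e\,n^{-1/4}. \tag{8}
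$$

### B.2 A fixed predictor

Fix a predictor $V$. The law of $(Z,V)$ does not depend on $a$. Let $\mathcal E(a)$ be its calibration error, and put
$$
\mathcal R(a)=E\sum_yp^a_y(Z)\min\Big(\log\frac{p_y(Z)}{V_y},\,2\Big).
$$
This is at most $\mathrm{NLL}(V)-\mathrm{NLL}(q(Z))$. Success therefore requires $\mathcal E(a)\le\alpha$ and $\mathcal R(a)\le\varepsilon$.

The minimum has absolute value at most $2+\log n$, and $\|q(z)-q(z')\|_1\le2|z-z'|$. By (7), both $\mathcal E$ and $\mathcal R$ are Lipschitz in $a$, with constant
$$
L_0=2\lambda(2+\log n)\,n^{-k/8}.
$$
Let $\mathcal H=E|\sqrt{p(Z)}-\sqrt V|^2$, with square roots taken entrywise.

*Case 1: $\mathcal H>3\varepsilon$.* For $t\ge0$ we have $\min(-\log t,2)+t-1\ge(\sqrt t-1)^2$. Apply this with $t=V_y/p_y$, multiply by $p_y$, and sum over $y$. With (8), this gives
$$
E_a\mathcal R\ge\mathcal H-e\,n^{-1/4}(2+\log n)\ge2\varepsilon
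$$
for large $n$.

*Case 2: $\mathcal H\le3\varepsilon$.* Let $Z'$ be a conditionally independent copy of $Z$ given $V$. Then $E|\sqrt{p(Z)}-\sqrt{p(Z')}|^2\le12\varepsilon$. The lower bound on $p_y$ gives
$$
|\log p(Z)-\log p(Z')|\le2e\sqrt n\,\big|\sqrt{p(Z)}-\sqrt{p(Z')}\big| .
$$
The vector on the left differs from $Z-Z'$ by a multiple of the all-ones vector. The component of $Z-Z'$ in that direction has mean square at most $4/3$. Hence $E|Z-Z'|^2\le Cn\varepsilon$.

Now use $\cos t\ge1-t^2/2$ and Markov's inequality. For small $c$, there is an absolute constant $C_1$ such that
$$
P\big(K(Z,Z')\ge e^{-C_1\varepsilon k}\big)\ge1/2. \tag{9}
$$
We fix $k$, for both cases, as the largest even integer with $\lambda e^{-C_1\varepsilon k}\ge12\alpha$. For small $c$ and large $n$,
$$
16\le k\le\sqrt n,\qquad k\ge\frac1{4C_1\varepsilon}\log\frac{\log n}{\alpha}. \tag{10}
$$

Put $m=E[\chi(Z)\mid V]$ and $s_y=\operatorname{sign}\langle a_y,m\rangle$, with $\operatorname{sign}0=0$. Then $|m|\le1$, $E_as_y=0$, and
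$$
\langle\chi(Z),m\rangle=E[K(Z,Z')\mid Z,V]\ge0 .
$$
Let $\omega(t)=P(|N(0,1)|\le t)$ for $t\ge0$. This function is increasing and concave, and $\omega(t)\ge\min(t,1)/2$. The factor $e^{\lambda\phi_y-\lambda^2/2}$ shifts the mean of $a_y$ to $\lambda\chi(Z)$. Thus, for $m\ne0$,
$$
E_a[s_y\tilde p_y]=p_y\,\omega\big(\lambda\langle\chi(Z),m\rangle/|m|\big)\ge p_y\,\omega\big(\lambda\langle\chi(Z),m\rangle\big).
$$
The resulting inequality also holds when $m=0$.

For fixed $a$, each $s_y$ is a function of $V$, so $\mathcal E(a)\ge E\sum_ys_y(p_y^a(Z)-V_y)$. By (8), concavity of $\omega$, and (9),
$$
E_a\mathcal E\ge E\,\omega\big(\lambda K(Z,Z')\big)-e\,n^{-1/4}\ge3\alpha-e\,n^{-1/4}\ge2\alpha .
$$

In either case, success requires an $L_0$-Lipschitz function of $a$ to fall at least $n^{-1/5}$ below its mean. Gaussian concentration gives, for large $n$,
$$
P_a(V\text{ succeeds})\le\exp\!\Big(-\frac{n^{-2/5}}{2L_0^2}\Big)\le\exp(-n^{k/4-1}). \tag{11}
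$$

### B.3 Proof of Theorem 5

Consider a reference experiment in which the $N$ sample labels are uniform and independent of the logits. There the output of the method is independent of $a$, so (11) bounds the probability that it succeeds for $p^a$.

For every $a$, the true sample has likelihood ratio at most $n^N$ with respect to the reference sample. Averaging over $a$ gives
$$
\tfrac12\le n^N\exp(-n^{k/4-1}).
$$
Since $k\ge16$, this implies $N\ge n^{k/8}$ for large $n$. The theorem follows from (10). ∎
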